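# Sharp asymptotic bounds for improving on quadratic estimators of a normal variance when the mean lies in an ellipsoid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study estimation of the common variance $\sigma^2$ of $n$ independent normal observations whose means satisfy $\sum\lambda_i\mu_i^2\le r\sigma^2$. The minimax risk of quadratic estimators is compared with that of all estimators, each measured by its excess over $2/(n+2)$. The main results hold along every sequence of ellipsoids for which the degrees of freedom kept and those given up by the optimal weights both tend to infinity. The ratio of the two excesses is then asymptotically at most the Ibragimov–Hasminskii constant $\mu^*\le5/4$, and this constant is attained. The ratio tends to one if and only if an explicit index $\eta$ of the weights tends to zero. Up to constants and vanishing terms, the relative gain of nonquadratic estimators lies between $\eta^3$ and $\eta^{1-\delta}$ for every $\delta\in(0,1)$, and the exponents 3 and 1 cannot be improved. An example shows that the bound $5/4$ can fail when the degrees of freedom given up stay bounded.

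*Mathematics Subject Classification*: Primary 62C20; Secondary 62G08.
*Key words and phrases*: Ibragimov–Hasminskii constant, quadratic estimator, second-order minimaxity.

## 1. Introduction

Suppose that $y_i\sim N(\mu_i,\sigma^2)$, $1\le i\le n$, are independent and that
$$\sum_{i=1}^n\lambda_i\mu_i^2\le r\sigma^2. \tag{1}$$
Here $r$ and the $\lambda_i$ are known positive numbers, and ties among the $\lambda_i$ are allowed. We wish to estimate $\sigma^2$ under the loss $(\hat\sigma^2/\sigma^2-1)^2$. This is a canonical form of residual variance estimation in spline smoothing.

Buckley-Eagleson-Silverman [2] treated quadratic estimators that are unbiased at $\mu=0$. Fujioka [7] considered the class
$$\hat\sigma^2=\frac{\sum q_iy_i^2}{\sum q_i(1+x/\lambda_i)},\qquad q_i\ge0, \tag{2}$$
and found its minimax member for $0\le x\le2/\sum\lambda_i^{-1}$, under a balance condition on the $\lambda_i$. He suggested in his §5.1 that little may be lost by restricting attention to (2). Our purpose is to find out how much is lost, and for which ellipsoids.

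Lower bounds for arbitrary variance estimators have been given by Hall-Marron [9] and Wang-Brown-Cai-Levine [15] for smooth means, and by Kotekal [11] for bounded means. These determine rates of convergence for particular classes. They do not compare quadratic and unrestricted risks at the level of constants.

Such a comparison is available for linear functionals in Gaussian shift models. Ibragimov-Hasminskii [10], Donoho-Liu-MacGibbon [5], Donoho-Liu [4] and Donoho [3] developed the method of the hardest one-dimensional subproblem, which shows that affine estimators lose at most a factor $\mu^*\le5/4$. Sacks-Strawderman [13] improved on linear minimax estimators by small nonlinear perturbations. Donoho-Nussbaum [6] obtained minimax quadratic estimators by regarding a quadratic functional as linear in the squared means. We use all three ideas, as well as Pinsker's [12] device of Gaussian priors that concentrate in an ellipsoid.

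Two further difficulties arise here. First, the effect of the ellipsoid is often of smaller order than the leading term $2/(n+2)$, so that term must be removed exactly before any approximation is made. Second, one-dimensional subproblems do not tell us when quadratic estimators are asymptotically minimax. For that question we use a two-dimensional subproblem and an explicit nonquadratic estimator.

Our main results require only Assumption 1 below, which says that $\sum q_i$ and $\sum(1-q_i)$ diverge for certain explicit weights $q_i$. In §2 we introduce these weights and prove an exact risk identity. In §3 we show that, asymptotically, no estimator reduces the excess risk of the best quadratic estimator by more than the factor $\mu^*$. In §4 we bound the possible gain from both sides and obtain a necessary and sufficient condition for it to vanish. In §5 we discuss four special cases. They show that the bounds are sharp, that the corresponding factor for Fujioka's estimators is exactly 4, and that the divergence of $\sum(1-q_i)$ cannot be dispensed with.

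## 2. The quadratic solution and the excess risk

Put $a_i=r/\lambda_i$, $\theta=\mu/\sigma$, $t_i=\theta_i^2$ and $N=n+2$. Condition (1) says that $t$ lies in
$$K=\Big\{t\in\mathbf R_+^n\ \Big|\ \sum t_i/a_i\le1\Big\}.$$
Let $R$ be the minimax risk over all estimators, and $R_Q$ that over all quadratic forms in $y$. Their excesses are
$$D=R-2/N,\qquad D_Q=R_Q-2/N.$$
For an estimator that is homogeneous of degree two we may take $\sigma=1$.

Let $\alpha$ be the unique positive solution of $\alpha r^2=8\sum\lambda_i(1-\alpha\lambda_i)_+$, and define
$$q_i=\min(1,\alpha\lambda_i),\qquad A_j=\sum_iq_i^j.$$
These are the weights of [2] and [7, Theorem 1], with $r/2$ in place of $r$ and $\lambda_i$ in place of the modified eigenvalues used there. We regard $A_1$ as the degrees of freedom kept and $n-A_1>0$ as those given up. Our index is
$$\eta=\frac{n\,(A_1A_3-A_2^2)}{A_1^2\,(n-A_1)}. \tag{3}$$
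Since $A_1A_3-A_2^2=\sum_{i<j}q_iq_j(q_i-q_j)^2$, it measures how far $\mathrm{diag}(q_i)$ is from a multiple of a projection.

All limits are taken along an arbitrary sequence of problems $(n,r,\lambda_1,\dots,\lambda_n)$.

**ASSUMPTION 1.** $A_1\to\infty$ and $n-A_1\to\infty$.

It is convenient to normalize the weights. Let
$$c=1/A_1,\qquad p_i=cq_i,\qquad c_0=\sum p_i^2,\qquad \beta=c\alpha r/2.$$
The definition of the weights is equivalent to
$$p_i=\min(c,2\beta/a_i),\qquad\sum p_i=1,\qquad\beta^2=2(c-c_0). \tag{4}$$
Further, put
$$g_i=\frac1n-p_i,\qquad s=\sqrt2\,\|g\|,\qquad\tau=\frac s\beta,\qquad\gamma=\frac2c\sum p_i(p_i-c_0)^2,$$
$$\Delta=\beta^2+s^2=2c-\frac2n,\qquad\varepsilon=\frac c{\sqrt\Delta}.$$
Then $\eta=\gamma/\Delta$. Since $\sum p_i(p_i-c_0)^2\le\sum p_i(c-p_i)^2\le c(c-c_0)$, we have $\gamma\le\beta^2$ and $\eta\le1$. Also $2\varepsilon^2=A_1^{-1}+(n-A_1)^{-1}$, so Assumption 1 means that $\varepsilon\to0$. We shall often use
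$$1/n\le c=\varepsilon\sqrt\Delta,\qquad\beta\le\sqrt\Delta\le\sqrt{2c}\le2\varepsilon.$$

Define $t_i^*=4(c-p_i)/\beta$. If $p_i<c$, then $1/a_i=p_i/(2\beta)$. Hence (4) gives
$$\sum t_i^*/a_i=1,\qquad p\cdot t^*=2\beta,\qquad 0\le p\cdot t\le2\beta\quad\text{for }t\in K.$$

**PROPOSITION 1.** *We have $R_Q\ge2c/(1+2\beta+4c)$, and $R_Q\le2c+8c\beta$ if $\beta\le1$. In particular, $D_Q/\Delta\to1$ under Assumption 1.*

**PROOF.** Let $Q=\sum p_iy_i^2$ and $b=p\cdot t$. Then
$$EQ=1+b,\qquad\operatorname{Var}Q=2c_0+4\sum p_i^2t_i\le2c_0+8c\beta. \tag{5}$$
If $\beta\le1$, the bias of $(1-\beta)Q$ is at most $\beta$ in absolute value. This gives the upper bound.

Now take any quadratic form. Let $d$ be its diagonal, $T=\sum d_i$ and $k=d\cdot t^*/2$. Average its risk at $\theta=0$ and its mean risk at $\theta_i=\pm\sqrt{t_i^*}$ with independent fair signs. By Jensen's inequality the result is at least
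$$k^2+(T-1+k)^2+2\|d\|^2.$$
The definition of $t^*$ gives $c=(\beta/2+c)k-c(T-1+k)+p\cdot d$. By the Cauchy–Schwarz inequality, the displayed quantity is at least
$$\frac{c^2}{(\beta/2+c)^2+c^2+c_0/2}=\frac{2c}{1+2\beta+4c}.$$
Finally, $c\beta$, $c^2$ and $2/n-2/N$ are all $o(\Delta)$ under Assumption 1. ∎

The next lemma removes the leading term of the risk. Its first part is an instance of the Hunt–Stein theorem.

**LEMMA 1.** (i) *The value $R$ is unchanged if estimators are required to be homogeneous of degree two.*

(ii) *If $\hat\sigma^2=\|y\|^2/N-\chi(y)$ is such an estimator, with finite risk at $\theta$, then*
$$E_\theta(\hat\sigma^2-1)^2-\frac2N=E_\theta\Big(\chi-\frac{\theta\cdot y}N\Big)^2-\frac{\|\theta\|^2}{N^2}. \tag{6}$$
*In particular, $D\ge0$.*

**PROOF.** (i) Let $\hat\sigma^2$ have finite maximum risk. The estimators $e^{-2u}\hat\sigma^2(e^uy)$ have the same maximum risk, and their averages over $u\in[-L,L]$ have no larger one. These averages are bounded in $L^2$ on every ball. A weak limit along some sequence $L\to\infty$ is homogeneous almost everywhere, and the risk is weakly lower semicontinuous.

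(ii) Let $\varphi$ be the standard normal density on $\mathbf R^n$. Homogeneity gives $\int\chi(y)\varphi(uy-\theta)\,dy=u^{-N}E_\theta\chi$. Since $E_\theta\chi^2<\infty$, we may differentiate at $u=1$ and obtain
$$E_\theta\{\chi\,(\|y\|^2-N)\}=E_\theta\{\chi\,\theta\cdot y\}.$$
Expand the square, using $E_\theta(\|y\|^2-N)^2=2N+\|\theta\|^4$ and $E_\theta(\theta\cdot y)^2=\|\theta\|^4+\|\theta\|^2$. This proves (6). Taking $\theta=0$ shows that $D\ge0$. ∎

## 3. Lower bound for all estimators

Let $\rho(\tau)$ be the minimax squared error for estimating $\xi\in[-\tau,\tau]$ from $Y\sim N(\xi,1)$. Put
$$\kappa(\tau)=\rho(\tau)(1+\tau^2)/\tau^2,\qquad\kappa(0)=\kappa(\infty)=1.$$
It is known that $\kappa$ is continuous on $[0,\infty]$ and that the Ibragimov–Hasminskii constant $\mu^*=1/\min\kappa$ satisfies $1<\mu^*\le5/4$; see [5]. The minimax estimator is a Bayes estimator, and so is bounded and continuous. Bickel [1] proved that $\rho(\tau)=1-\pi^2\tau^{-2}+o(\tau^{-2})$ as $\tau\to\infty$.

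We also need the standard bounds
$$1-\kappa(\tau)\le\min\Big\{\frac9{1+\tau^2},\ \tau^4,\ C\tau^6\Big\}. \tag{7}$$
Here and below, $C$ denotes a constant whose value may change. The first bound follows from $\rho(\tau)\ge\tau^2/(\tau^2+\pi^2)$, which is the van Trees inequality [8] with the squared cosine prior. For the other two, use the fair prior on $\pm\tau$. Its Bayes risk is $\tau^2\{1-E\tanh(\tau^2+\tau Z)\}\ge\tau^2(1-\tau^2)$, where $Z\sim N(0,1)$. This Bayes risk falls short of the risk of the linear rule $\tau^2Y$, which is at least $\tau^2/(1+\tau^2)$, by $\tau^2E(\tau Y-\tanh\tau Y)^2\le\tau^8EY^6/9$.

For $t\in\mathbf R^n$ write $\bar t=n^{-1}\sum t_i$ and $t_i^\circ=(t_i-\bar t)/\sqrt2$.

**LEMMA 2.** *Suppose that Assumption 1 holds. Let $\Omega$ be a compact subset of a Euclidean space, and let $\xi:\Omega\to\mathbf R^2$ and $\ell:\Omega\to\mathbf R$ be continuous. Suppose that there are points $t(\omega)\in K$ such that, for all fixed $\omega,\omega'\in\Omega$,*
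$$\max_it_i(\omega)=O(\varepsilon),\qquad\bar t(\omega)/\sqrt\Delta\to\ell(\omega),\qquad t(\omega)^\circ\cdot t(\omega')^\circ\to\xi(\omega)\cdot\xi(\omega').$$
*Then $\liminf D/\Delta$ is at least the minimax squared error for estimating $\ell(\omega)$ from $Y=\xi(\omega)+Z$, where $Z\sim N(0,I_2)$.*

**PROOF.** Choose a homogeneous estimator with maximum risk $R+o(\Delta)$, and define $\chi$ as in Lemma 1. Note that $0\le D/\Delta\le1+o(1)$.

Fix $\omega$ and write $t=t(\omega)$. At most $1/\varepsilon$ coordinates satisfy $t_i/a_i>\varepsilon$. Replace them by zero, and multiply the others by $1-\varepsilon^{1/3}$. The deleted part has norm $O(\sqrt\varepsilon)$ and mean $O(1/n)=o(\sqrt\Delta)$, so the hypotheses still hold.

Now draw $\theta_i\sim N(0,t_i)$ independently. The sum $\sum\theta_i^2/a_i$ has mean at most $1-\varepsilon^{1/3}$ and variance at most $2\varepsilon$. Hence the event $\mathcal E$ that this sum is at most one has probability tending to one.

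The variable $\theta\cdot y$ has mean $n\bar t$ and variance $\sum(2t_i^2+t_i)=O(n\sqrt\Delta)$. Since $n\sqrt\Delta\ge1/\varepsilon$, it follows that $\theta\cdot y/(N\sqrt\Delta)\to\ell(\omega)$ in $L^2$, and that $E\|\theta\|^2/N^2=o(\Delta)$. Integrating (6) over $\mathcal E$ therefore gives
$$E\big[1_{\mathcal E}\{\chi(y)/\sqrt\Delta-\ell(\omega)\}^2\big]\le D/\Delta+o(1).$$
By homogeneity and $\bar t\to0$, the same holds with $y$ replaced by $y/\sqrt{1+\bar t}$. The law of this vector is
$$P_\omega=\bigotimes_iN\Big(0,\ 1+\frac{\sqrt2\,t_i^\circ}{1+\bar t}\Big).$$
Truncate $\chi/\sqrt\Delta$ to $[\min\ell,\max\ell]$. The loss is now bounded, so $1_{\mathcal E}$ may be dropped. We have obtained one estimator of $\ell(\omega)$ whose risk under each fixed $P_\omega$ is at most $D/\Delta+o(1)$.

Under $P=N(0,I_n)$, Taylor's formula gives
$$\log\frac{dP_\omega}{dP}=\sum t_i^\circ\,\frac{y_i^2-1}{\sqrt2}-\frac12\|t^\circ\|^2+o_P(1).$$
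Since $\max|t_i^\circ|\to0$, Lindeberg's theorem shows that any finite collection of these variables converges jointly in law to the variables $\xi(\omega)\cdot Z-\|\xi(\omega)\|^2/2$.

The Bayes risk of a finitely supported prior $\Pi$ is
$$E_P\min_z\sum_\omega\Pi(\omega)\{z-\ell(\omega)\}^2\frac{dP_\omega}{dP}.$$
The integrand is a nonnegative continuous function of the likelihood ratios. By Fatou's lemma, the Bayes risk of $\Pi$ in the limit problem is at most $\liminf D/\Delta$. In that problem the parameter and action spaces are compact, and the loss and densities are continuous. By the minimax theorem [14], a minimax estimator exists and its maximum risk is the supremum of these Bayes risks. ∎

**THEOREM 1.** *Under Assumption 1, $D/D_Q\ge\kappa(\tau)-o(1)$. Consequently,*
$$\limsup D_Q/D\le\mu^*\le5/4.$$

**PROOF.** It suffices to treat subsequences on which $\tau\to\tau_0\in[0,\infty]$. We have
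$$\max t_i^*\le4c/\beta,\qquad\overline{t^*}=2\Delta/\beta,\qquad(t^*)^\circ=2\sqrt2\,g/\beta,\qquad\|(t^*)^\circ\|=2\tau.$$

If $\tau_0<\infty$, apply Lemma 2 to $t(\omega)=\omega t^*$, $0\le\omega\le1$. Then $\xi=(2\tau_0\omega,0)$ and $\ell=2\omega\sqrt{1+\tau_0^2}$. The minimax risk of this problem is $\kappa(\tau_0)$, also when $\tau_0=0$.

If $\tau_0=\infty$, use $t(\omega)=\omega Lt^*/\tau$ with $L$ fixed. Then $\xi=(2L\omega,0)$ and $\ell=2L\omega$. The resulting bound $\rho(L)$ tends to one as $L\to\infty$.

The assertion now follows from Proposition 1. ∎

We show in §5.1 that this bound is attained for every $\tau\in(0,\infty)$.

## 4. The gain from nonquadratic estimators

We first construct an improved estimator from two quadratic forms. Suppose that $\gamma>0$, and put
$$v_i=p_i(p_i-c_0)/c,\qquad W=\sum v_iy_i^2.$$
The definitions give
$$\sum v_i=0,\qquad|v_i|\le p_i,\qquad2p\cdot v=\gamma,\qquad\|v\|^2\le\gamma/2. \tag{8}$$
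Let $\zeta=\sqrt\gamma/\beta\le1$, $\vartheta_j=\arctan(j\zeta)$ and $B=\beta\zeta^3/320$. Define
$$\begin{aligned}\Phi(z;u)={}&-1-\zeta^3/5+e^u\cos\vartheta_1\,\{\cos(z+\vartheta_1)-\sin(z+\vartheta_1)\}\\&+\tfrac12e^{4u}\cos\vartheta_2\,\sin(2z+4\vartheta_1-\vartheta_2)\end{aligned}$$
and $f(d)=B\,\Phi(d/\sqrt\gamma;\ \|v\|^2/\gamma)$.

**LEMMA 3.** *Suppose that Assumption 1 holds and that $\liminf\eta>0$. Then the estimator*
$$\hat\sigma^2=Q\{1-\beta+f(W/Q)\} \tag{9}$$
*has maximum risk at most $R_Q-\eta^3\Delta/1600+o(\Delta)$.*

**PROOF.** All estimates below are uniform in $t\in K$. Put $b=p\cdot t$ and $d=v\cdot t$, so that $|d|\le b\le2\beta$. By (8), $|f|\le8B$ and $|f'|\le C$. Thus
$$|Qf(W/Q)-f(W)|\le C|Q-1|(\sqrt\Delta+|W|).$$
We have $E(Q-1)^2=O(c)$ and $EW^2=O(\Delta)$. The $L^4$ norm of a quadratic polynomial in normal variables is at most three times its $L^2$ norm. The right side therefore has $L^2$ norm $O(\sqrt{c\Delta})$. Since $(1-\beta)Q-1+f(W)$ has $L^2$ norm $O(\sqrt c)$, the risk of (9) equals
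$$E\{(1-\beta)Q-1+f(W)\}^2+O(c\sqrt\Delta). \tag{10}$$

For $|\omega|\le2/\sqrt\gamma=O(\Delta^{-1/2})$, put $z_j=1-2\mathrm i\omega v_j$. The characteristic function of a noncentral chi-square variable gives
$$Ee^{\mathrm i\omega W}=\prod_jz_j^{-1/2}\exp(\mathrm i\omega v_jt_j/z_j),$$
$$E\{(Q-EQ)e^{\mathrm i\omega W}\}=Ee^{\mathrm i\omega W}\sum_jp_j\{z_j^{-1}-1+t_j(z_j^{-2}-1)\}.$$
Here $\max|\omega v_j|=O(\varepsilon)$, while $\sum\omega^2v_j^2$ and $\sum|\omega v_j|t_j$ are bounded. By (8), the product equals $\exp(\mathrm i\omega d-\omega^2\|v\|^2)+O(\varepsilon)$, and the last sum equals $\mathrm i\omega\gamma+O(\varepsilon\sqrt\Delta)$. With $F(d)=B\,\Phi(d/\sqrt\gamma;0)$, we obtain
$$Ef(W)=F(d)+o(\sqrt\Delta),\qquad\operatorname{Cov}(Q,f(W))=\gamma F'(d)+o(\Delta).$$
By (5) and (10), the risk is at most
$$2c_0+(b-\beta)^2+2(b-\beta)F(d)+2\gamma F'(d)+64B^2+o(\Delta).$$
In terms of $H_\pm=\gamma F'\pm\beta F$, this bound is
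$$2c+\frac b\beta H_+(d)+\Big(2-\frac b\beta\Big)\{H_-(d)-\beta b\}+64B^2+o(\Delta). \tag{11}$$

With $z=d/\sqrt\gamma$, direct calculation gives
$$\frac{H_+(d)}{B\beta}=-\frac{\zeta^3}5-\{1-\cos(z+2\vartheta_1)\}\{1+\sin(z+2\vartheta_1)\},$$
$$\frac{H_-(d)}{B\beta}=\frac{\zeta^3}5+1-\cos z+\sin z-\frac12\sin(2z+4\vartheta_1-2\vartheta_2).$$
From $(1+\mathrm i\zeta)^2(1-2\mathrm i\zeta)=1+3\zeta^2+2\mathrm i\zeta^3$ we get
$$\sin(4\vartheta_1-2\vartheta_2)=\frac{4\zeta^3(1+3\zeta^2)}{(1+\zeta^2)^2(1+4\zeta^2)}\ge\frac45\zeta^3.$$
Hence $H_+(d)$ and $H_-(0)$ are both at most $-B\beta\zeta^3/5$. Moreover, $|H_-'|\le3B\beta/\sqrt\gamma\le\beta$ and $|d|\le b$, so $H_-(d)-\beta b\le H_-(0)$. Thus (11) is at most
$$2c-\tfrac25B\beta\zeta^3+64B^2+o(\Delta)=2c-\frac{\gamma^3}{1600\beta^4}+o(\Delta).$$
Since $\beta^2\le\Delta$ and $R_Q=2c+o(\Delta)$, the lemma follows. ∎

The next theorem shows that $\eta$ also limits the gain of every other estimator.

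**THEOREM 2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, such that under Assumption 1*
$$\frac{\eta^3}{1600}-o(1)\le1-\frac D{D_Q}\le C_\delta\,\eta^{1-\delta}+o(1).$$
*In particular, under Assumption 1, $D_Q/D\to1$ if and only if $\eta\to0$.*

**PROOF.** Pass to a subsequence on which $\eta$, $\tau$ and $D/\Delta$ converge, and put $G=1-\lim D/\Delta\in[0,1]$. The left inequality is trivial if $\eta\to0$, and follows from Lemma 3 otherwise. If $\tau\to0$ or $\tau\to\infty$, then $G=0$ by Theorem 1. We therefore assume that the limit of $\tau$ is positive and finite, and prove the right inequality in three stages.

*Stage 1: A two-dimensional subproblem.* Define
$$h_i=\frac{2(c_0-p_i)_+^2}{c_0s}=\frac2s(c_0-p_i+d_i),$$
where the second equality defines $d_i$. We have $d_i=-p_i(c_0-p_i)/c_0$ if $p_i<c_0$, and $d_i=p_i-c_0$ otherwise. In both cases $d_i^2\le p_i(p_i-c_0)^2/c_0$. Also $2c_0\ge s^2$, so $c/c_0=1+\beta^2/(2c_0)\le\Delta/s^2$. It follows that
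$$\Big\|h^\circ-\frac g{\|g\|}\Big\|^2\le\frac{2\|d\|^2}{s^2}\le\frac{\eta\Delta^2}{s^4},\qquad k_n:=\sum\frac{h_i}{a_i}=\frac{p\cdot h}{2\beta}\le\frac{\eta\Delta^2}{2\beta s^3}.$$
Furthermore, $\max h_i\le2c/s=O(\varepsilon)$.

For fixed $\omega_1,\omega_2\ge0$, the point
$$t(\omega)=\frac{\omega_1t^*+\omega_2h}{\max(1,\omega_1+k_n\omega_2)}$$
lies in $K$. Its mean can be read from the identity $\bar t=p\cdot t+s\,t^\circ\cdot g/\|g\|$.

Pass to a further subsequence on which $k_n\to k$ and the Gram matrix of $g/\|g\|$ and $h^\circ$ converges. For the rest of the proof, $\beta$, $s$ and $\tau$ denote the limits of $\beta/\sqrt\Delta$, $s/\sqrt\Delta$ and $\tau$. Thus $\beta^2+s^2=1$ and $\tau=s/\beta$. We let $\eta$ denote any number larger than the limit of (3).

There is a vector $u=e_1+w\in\mathbf R^2$, where $e_1=(1,0)$, such that Lemma 2 applies to every compact part of the following problem:
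$$\begin{gathered}\omega_1,\omega_2\ge0,\qquad b:=\omega_1+k\omega_2\le1,\\ \xi=2\tau\omega_1e_1+\omega_2u,\qquad\ell=2\beta b+s\xi_1.\end{gathered} \tag{12}$$
On each such part the minimax risk is at most $1-G$. In addition,
$$\|w\|^2\le\eta/s^4,\qquad k\le\eta/(2\beta s^3). \tag{13}$$

After renaming $\delta$, it suffices to prove $G\le C\eta^{1-6\delta}$ for fixed $\delta<1/12$ and all sufficiently small $\eta$. Constants may now depend on $\delta$. If $\tau\le\eta^{1/6}$, the bound follows from Theorem 1 and (7). The next two stages cover the other values of $\tau$.

*Stage 2: The range $\tau\ge\eta^{2\delta}$.* Put
$$\nu=\eta/s^2\le2\eta^{1-4\delta}\le1,\qquad L=2\log(e/\nu),\qquad\varepsilon_1=\nu(L+1)/\beta^2.$$
We show that $G\le C\nu L$, which is enough. If $\varepsilon_1\ge1$, then Theorem 1 and (7) give $G\le9\beta^2\le9\nu(L+1)$. Suppose then that $\varepsilon_1<1$.

Let $m$ have density proportional to $\operatorname{sech}(m/2)\min\{1,(L-|m|)_+\}^2$. The logarithmic derivative of this density is $\psi+\psi_1$, where
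$$\psi(m)=-\tfrac12\tanh(m/2),\qquad E\psi_1^2\le Ce^{-L/2}\le C\nu.$$
Let $\varsigma=\pm1$ be a random sign with $E(\varsigma\mid m)=\psi(m)$. Define a prior for (12) by
$$\omega_1=(1-\varepsilon_1)(1-\varsigma)/2,\qquad\omega_2=\tau\{L+1+m+(1-\varepsilon_1)\varsigma\}.$$
By (13), $0\le k\omega_2\le\varepsilon_1$. Hence $b\in[0,\varepsilon_1]$ when $\varsigma=1$, and $b\in[1-\varepsilon_1,1]$ when $\varsigma=-1$. Moreover,
$$\xi=\text{constant}+\tau mu+\varsigma w',\qquad w'=\tau(1-\varepsilon_1)w.$$

Put $U=sY_1+\beta-\ell=sZ_1+\beta(1-2b)$. The Bayes risk is $EU^2-E\{E(U\mid Y)^2\}$, and $EU^2\ge1-4\beta^2\varepsilon_1$. Integration by parts, first in $Z$ and then in $m$, gives
$$\tau E(u\cdot Z\mid Y)=-E\Big(\psi+\psi_1+\frac{\psi'(\varsigma-\psi)}{1-\psi^2}\ \Big|\ Y\Big).$$
Therefore $E(U\mid Y)$ is the conditional expectation, given $Y$, of
$$\beta(\varsigma-\psi)\Big(1-\frac{\psi'}{1-\psi^2}\Big)-\beta\psi_1-s\,w\cdot Z+\beta(1-2b-\varsigma). \tag{14}$$

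The factor in large parentheses is a bounded function of $m$. Bayes' formula gives
$$E(\varsigma\mid Y,m)=\tanh\{\operatorname{artanh}\psi+w'\cdot(\varsigma w'+Z)\}.$$
Hence $|E(\varsigma-\psi\mid Y,m)|\le\min(2,\|w'\|^2+|w'\cdot Z|)$, which has $L^2$ norm at most $3\tau\|w\|$. Applying Jensen's inequality to the four terms of (14), we obtain
$$E\{E(U\mid Y)^2\}\le C(s^2\|w\|^2+\nu+\beta^2\varepsilon_1^2)\le C\nu L.$$
The Bayes risk is thus at least $1-C\nu L$, and so $G\le C\nu L$.

*Stage 3: The range $\eta^{1/6}<\tau<\eta^{2\delta}$.* For small $\eta$ we have $\tau\le1/2$, and (13) gives
$$k\le1/4,\qquad\|w\|\le1,\qquad\tau^3k\le2\eta,\qquad\tau^3\|w\|\le2\sqrt\eta. \tag{15}$$
Restrict (12) to $\omega_2\le1$, and write its minimax estimator as $sY_1+\beta+f(Y)$. Put $F(\xi)=Ef(\xi+Z)$ and $T=\{Ef(Z)^2\}^{1/2}$. The statement that the risk is at most $1-G$ reads
$$2\beta\{\tau\,\partial_1F(\xi)+(1-2b)F(\xi)\}+Ef(\xi+Z)^2+G\le4\beta^2b(1-b). \tag{16}$$
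The triangle inequality at $\omega=0$ gives $T\le2$. Since $F(\xi)=E\{f(Z)e^{\xi\cdot Z-\|\xi\|^2/2}\}$, the derivatives of $F$ of any fixed order are bounded by $CT$ on $\|\xi\|\le3$.

Let $\Psi(z)=F(zu)$ and $M_j=\max_{[0,1]}|\Psi^{(j)}|$. Add (16) at $\omega=(0,0)$ and at $\omega=(1,0)$. The expressions in braces sum to the error of the trapezoidal rule for $\int_0^{2\tau}\partial_1F(ze_1)\,dz$. Since $\partial_1^3F(ze_1)=\Psi'''(z)+O(\|w\|T)$, we get
$$T^2+2G\le C\tau^3(M_3+\|w\|T). \tag{17}$$

Next fix $z\in[0,1]$. At $\omega=(0,z)$ we have $b\le k$ and $\xi=zu$. Thus (16) gives
$$\Psi(z)\le C(k+\tau M_1+\|w\|T).$$
At $\omega_1=1-k$, $\omega_2=(z-2\tau\omega_1)_+$, we have $b\ge1-k$ and $\xi=z'u-2\tau\omega_1w$, where $z'\in[0,1]$ and $|z'-z|\le2\tau$. There (16) gives the same bound for $-\Psi(z)$. Hence
$$M_0\le C(k+\tau M_1+\|w\|T). \tag{18}$$

Fix an integer $J\ge3+1/\delta$. Taylor's formula on intervals of length $\eta^\delta$, together with equivalence of norms on polynomials of degree less than $J$, yields
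$$M_j\le C(\eta^{-j\delta}M_0+\eta^{(J-j)\delta}M_J)\le C(\eta^{-j\delta}M_0+\eta),\qquad j=1,3.$$
Because $\tau\eta^{-\delta}\le\eta^\delta$, the term $C\tau M_1$ in (18) is at most $M_0/2+C\eta$ for small $\eta$. We conclude that
$$M_3\le C\eta^{-3\delta}(k+\|w\|T+\eta).$$
By (15) and (17),
$$T^2+2G\le C\eta^{-3\delta}(\eta+\sqrt\eta\,T)\le T^2+C\eta^{1-6\delta}.$$
This is the required bound. ∎

For the risks themselves, the first half of Assumption 1 is enough.

**COROLLARY 1.** *Suppose only that $R_Q\to0$, or equivalently that $A_1\to\infty$. Then $\limsup R_Q/R\le\mu^*$. Moreover,*
$$R_Q/R\to1\quad\text{if and only if}\quad\frac{A_3}{A_1}-\Big(\frac{A_2}{A_1}\Big)^2\to0.$$

**PROOF.** Proposition 1 and $\beta\le\sqrt{2c}$ give the equivalence of the two hypotheses, and show that $R_Q\sim2c$. The displayed function of the weights equals $\eta\Delta/(2c)$.

On a subsequence where $\Delta/c\to0$, this function tends to zero, and $R\ge2/N\sim2c$. On a subsequence where $\Delta/c$ has a positive limit, Assumption 1 holds. There $R_Q/R\le D_Q/D$ and $1-R/R_Q=\{1+o(1)\}(\Delta/2c)(1-D/D_Q)$, so Theorems 1 and 2 apply. ∎

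## 5. Special cases

We consider (a) ellipsoids with two axis lengths, (b) the estimators (2), (c) eigenvalues of spline type, and (d) an ellipsoid with one long axis.

### 5.1. The case (a): two axis lengths

Fix $\tau_0\in(0,\infty)$. Let $n=n_1+n_2$, where $n_1,n_2\to\infty$ at any rates, and put $\upsilon=(2/n_1+2/n_2)^{1/2}$. Take $a_i=2\tau_0n_1\upsilon$ for $i\le n_1$, and $a_i=1$ for $i>n_1$.

**PROPOSITION 2.** *This sequence satisfies Assumption 1. Eventually $\tau=\tau_0$ and $\eta=\tau_0^2/(1+\tau_0^2)^2$. Moreover, $D/D_Q\to\kappa(\tau_0)$.*

**PROOF.** Put $P=n_1/\{n(1+\tau_0^2)\}$. For large $n_1,n_2$, the equations (4) are solved by
$$\beta=\tau_0\upsilon P,\qquad p_i=P/n_1\quad(i\le n_1),\qquad p_i=c=(1-P)/n_2\quad(i>n_1).$$
Substitution gives
$$\Delta=(1+\tau_0^2)\beta^2=\Big(\frac{n_1\upsilon}n\Big)^2\frac{\tau_0^2}{1+\tau_0^2},\qquad\gamma=\frac{\beta^2\tau_0^2}{1+\tau_0^2},\qquad\varepsilon=O(\upsilon).$$
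This proves the first assertions. By Theorem 1, it remains to bound $D$ from above.

Let $S_1$ and $S_2$ be the averages of $y_i^2$ over the two groups. Let $\phi$ be the minimax estimator of a normal mean in $[0,2\tau_0]$ when the variance is one. In Lemma 1 take
$$\chi=\frac{n_1\upsilon}n\,S_2\,\phi\Big(\frac{S_1/S_2-1}\upsilon\Big).$$
Given any sequence of parameters in the ellipsoids, pass to a subsequence on which $\sum_{i\le n_1}\theta_i^2/(n_1\upsilon)\to\xi\in[0,2\tau_0]$. Note that $n_1\upsilon\to\infty$, $n_2\upsilon\to\infty$ and $\sum_{i>n_1}\theta_i^2\le1$. Hence the argument of $\phi$ converges in law to $N(\xi,1)$, while $S_2\to1$ and $\theta\cdot y/(n_1\upsilon)\to\xi$ in $L^2$. Since $\phi$ is bounded and continuous, (6) gives
$$D\le(n_1\upsilon/n)^2\{\rho(\tau_0)+o(1)\}=\{\kappa(\tau_0)+o(1)\}\Delta.\qquad∎$$

If $\tau_0$ minimizes $\kappa$, then $D_Q/D\to\mu^*$. If also $n_2/n_1\to0$, then $2/N=o(\Delta)$ and $R_Q/R\to\mu^*$. Thus the constant in Theorem 1 and Corollary 1 is sharp.

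As $\tau_0\to0$, the limiting gain $1-\kappa(\tau_0)$ is $O(\eta^3)$ by (7). As $\tau_0\to\infty$, it is asymptotic to $(\pi^2-1)\eta$ by Bickel's expansion. Hence in Theorem 2 the exponent 3 cannot be lowered, and $1-\delta$ cannot be replaced by a number larger than one. We do not decide whether $\delta=0$ is allowed.

### 5.2. The case (b): the estimators (2)

Let $M(x)$ be the minimax risk within the class (2) for a given $x$.

**PROPOSITION 3.** *Under Assumption 1, for any choice of $x\in[0,2/\sum\lambda_i^{-1}]$,*
$$\limsup\frac{M(x)-2/N}D\le4.$$
*The constant 4 is attained.*

**PROOF.** With our weights, (2) equals $Q/(1+x')$, where $x'=x\sum p_i/\lambda_i\le2c$. By (5),
$$M(x)-2/N\le4\beta^2+s^2+o(\Delta)=\Big\{\frac{4+\tau^2}{1+\tau^2}+o(1)\Big\}\Delta.$$
By Theorem 1, it suffices to check that $(4+\tau^2)/(1+\tau^2)\le4\kappa(\tau)$. For $\tau^2\ge4/11$, the left side is at most $16/5\le4/\mu^*$. For $\tau^2\le4/11$, it is at most $4(1-\tau^4)$, and (7) applies.

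For sharpness take $\lambda_i=1$ and $r=n^{3/4}$. Then $A_1\sim8\sqrt n$ and $\Delta=r^2/(4n^2)$. Every estimator (2) with $x\le2/n$ has bias at least $(r-2)/N$ at the end of some axis. Hence $M(x)-2/N\ge\{4-o(1)\}\Delta$. ∎

The loss on the sphere can already be read from [7, §5.5]. Proposition 3 shows that, under Assumption 1, it is asymptotically the largest loss over all ellipsoids and all competing estimators.

### 5.3. The case (c): $\lambda_i=i^{2m}$

Fix $m\ge1$, and suppose that $r\to\infty$ and $r=o(n^{2m+1/2})$. This includes the regression scaling $r\asymp n$. The equation for $\alpha$ gives $q_i=\min\{1,(i/k)^{2m}\}$ with $k\asymp r^{2/(4m+1)}$. Thus $k\to\infty$ and $k=o(n)$, so Assumption 1 holds. Riemann sums give $\tau^2\to4m$ and
$$\eta\to\frac{\int_0^1z^{2m}(1-z^{2m})^2\,dz}{\int_0^1(1-z^{2m})\,dz}=\frac{4m}{(4m+1)(6m+1)}>0.$$
Here $R_Q/R\to1$, but the estimator (9) has a strictly smaller second-order term than every quadratic estimator. Theorem 1 limits the improvement by $\liminf D/D_Q\ge\kappa(2\sqrt m)$.

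### 5.4. The case (d): one long axis

Take $a_1=45^2$ and $a_i=1/n$ for $i\ge2$, and let $n\to\infty$. Eventually $q_i=1$ for all $i\ge2$. Thus $A_1\to\infty$ but $n-A_1<1$.

**PROPOSITION 4.** *For this sequence, $\liminf D_Q/D>1.28$.*

**PROOF.** Let $S$ be the average of $y_2^2,\dots,y_n^2$. In Lemma 1 take
$$N\chi=y_1^2-S+S\,\phi(y_1/\sqrt S),$$
where $\phi$ is either bounded and Lipschitz, or of the form $\phi(y)=b_0+b_2y^2$. Uniformly over the ellipsoid, $S\to1$ and $\sum_{i\ge2}\theta_iy_i\to0$ in $L^2$. By (6) and integration by parts, $N^2$ times the excess risk converges uniformly to
$$2+E\{2Y\phi'(Y)+\phi(Y)^2\},\qquad Y\sim N(\theta_1,1),\quad|\theta_1|\le45. \tag{19}$$

First let
$$\phi(y)=\tfrac34\tan\{\tfrac\pi4-\tfrac38\log(8|y|)\}\qquad\text{for }1/8\le|y|\le50,$$
and extend $\phi$ continuously by constants. The function $2y\phi'+\phi^2$ equals $-9/16$ on this range. It equals $9/16$ for $|y|<1/8$, and it is less than $99\cdot9/16$ for $|y|>50$. These last two regions have probabilities less than $0.1$ and $10^{-6}$. Hence
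$$\limsup N^2D\le2-\tfrac9{16}(1-0.2-10^{-4})<1.551.$$

Next consider quadratic estimators. By averaging over the sign of $y_1$ and over orthogonal transformations of the other coordinates, we may assume that $\phi(y)=b_0+b_2y^2$. The choice $\phi=0$ shows that $N^2D_Q$ is bounded. By (6) at $\theta=0$, the coefficients of nearly minimax estimators are then bounded, and we may assume that they converge. With $t=\theta_1^2$, (19) is at least
$$2+4b_2(1+t)+\{b_0+b_2(1+t)\}^2.$$
Suppose that this is less than 2 at both $t=0$ and $t=2025$. Then $b_2=-u^2$ for some $u>0$, and
$$|b_0-u^2|<2u,\qquad|b_0-2026u^2|<2u\sqrt{2026}.$$
It follows that $u<2(1+\sqrt{2026})/2025<1/20$. The value at $t=0$ is therefore at least $2-4u^2>1.99$. In every case $\liminf N^2D_Q\ge1.99$, and $1.99/1.551>1.28$. ∎

Thus the bound $5/4$ for the excess risks is not valid in finite samples, and the condition $n-A_1\to\infty$ cannot be removed from Theorem 1.
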